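# The Limits of Nonlinear Edge Orientation under Rough Parent Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential methods for nonlinear causal discovery orient an undirected edge after adjusting its endpoints for their identified parents. Huang and Zhou (2025) obtain a root-$n$ accurate orientation statistic when the regressions have mean squared error (MSE) $o(n^{-1/2})$, which holds for additive functions of Hölder smoothness $s>1/2$. We determine how far these requirements on the parent effects can be weakened, by any method, if weakly nonlinear edges are to be oriented at the root-$n$ rate. The exponent in the MSE condition cannot be lowered. The smoothness threshold can be lowered to $1/6$, for any fixed number of additive parents, and no further. For $d$ parents acting jointly, the threshold is $d/(2m)$ if the nonlinearity is a polynomial of degree $m-1$, and zero if it is not a polynomial. Below the threshold and for $s\le1$, we find the exact minimax rate, whose form depends on the parity of $m$. For a quadratic nonlinearity it is $n^{-5s/(4s+d)}$. The lower bounds hold with Gaussian noise and any known bounded density of the parents.

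## 1. Introduction

An additive noise model (ANM) on a directed acyclic graph (DAG) generates each variable from its parents by
$$X_i=f_i(\mathrm{PA}_i)+\varepsilon_i,\qquad i=1,\dots,p,$$
with independent errors. When the errors are Gaussian, linear functions in general reveal only the equivalence class of the DAG, represented by a completed partially directed acyclic graph (CPDAG). Nonlinear functions reveal the DAG itself (Hoyer et al., 2008; Peters et al., 2014; Bühlmann et al., 2014). The evidence for the direction of an undirected edge therefore fades as the edge becomes linear, and it must be separated from the unknown effects of the other parents. We study when this separation is possible.

### 1.1 Relevant Work

The SNOE algorithm of Huang and Zhou (2025) orients the edges of a CPDAG one at a time. It selects a pair of nodes that follows a pairwise additive noise model (PANM) given the identified parents, and applies a likelihood ratio test with sample splitting. The normal limit of this statistic rests on an MSE of order $o(n^{-1/2})$ for the fitted regressions (their Sections 4.3 and 5). The authors observe that Hölder smoothness above $1/2$ suffices. Their analysis concerns a fixed distribution and does not address whether these conditions are necessary. Rothenhäusler et al. (2018) characterize the identifiable edges when linear and nonlinear functions are mixed, also for a fixed distribution.

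Cumulants have been used to orient edges in linear non-Gaussian models (Hyvärinen and Smith, 2013). Closest to our upper bounds, Jin et al. (2025) estimate the $q$-th noise cumulant from residuals with error $O(n^{-1/2}+e^q)$, where $e$ is the $L^q$ error of the regression. With $q=3$ and the usual rate $e=n^{-s/(2s+d)}$, this is root-$n$ for $s\ge d/4$. They also prove lower bounds for treatment effects in the black-box framework of Balakrishnan et al. (2023), which we adopt in Theorem 3.

The closest lower bounds under smoothness concern the error variance in nonparametric regression. Wang et al. (2008) treat fixed designs by moment matching. For random designs and $s\le1$, the rate is $n^{-1/2}\vee n^{-4s/(4s+d)}$, attained by differencing close pairs (Robins et al., 2008; Shen et al., 2020). Aronow and Lopatto (2026) find the exponent for $s>1$ under rough design densities, and both they and Dobriban et al. (2026) use estimators with two spatial scales. The lower bound of Shen et al. uses designs with gaps, while that of Aronow and Lopatto lets the error law vary with the covariates. As in the latter work, we start from a signed correction to a prior and control its total variation.

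### 1.2 Contribution of This Work

We measure an orientation method by the weakest nonlinearity whose direction it can determine. Our contributions are:

- The sharp smoothness threshold for root-$n$ orientation, for every shape of the nonlinearity. In causal additive models its worst value is $1/6$;
- The exact minimax rate below the threshold for $s\le1$, which has different forms for even and odd polynomial degrees;
- A proof that the MSE exponent $1/2$ is optimal when nothing else is known about the parent effects;
- A construction that turns overlapping, interacting signed perturbations into probability distributions, so that the lower bounds need no special design.

To our knowledge, the rates and this construction are new. Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 describe the upper and lower bounds, and Section 6 discusses what remains open. All proofs are in the Appendix.

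## 2. Preliminaries

### 2.1 A Weakly Nonlinear Edge

The endpoints of an undirected edge $X-Y$ in a CPDAG have the same parents (Andersson et al., 1997), which we denote by $Z\in[0,1]^d$. We call the law of $Z$ the *design*. Fix $L\ge2$ and a non-affine $C^1$ function $h$ whose derivative has polynomial growth. Under $X\to Y$, we consider the PANM
$$X=f(Z)+\sigma_1\varepsilon_1,\qquad Y=g(Z)+bX+\delta h(X)+\sigma_2\varepsilon_2. \tag{1}$$
Here $\varepsilon_1,\varepsilon_2\sim N(0,1)$ and $Z$ are independent. The parameters $|b|,\sigma_1,\sigma_2\in[1/L,L]$ and the *parent effects* $f,g\in\mathcal F$ are unknown. The model for $Y\to X$ exchanges $X$ and $Y$. The number $\delta>0$ is the strength of the nonlinearity.

Define the *order* of $h$ as $m=\deg h+1\ge3$ if $h$ is a polynomial, and $m=\infty$ otherwise. For finite $m$, put $k=2\lfloor m/2\rfloor$.

### 2.2 Function Classes

Let $\|f\|_s$ be the Hölder norm: the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order. We consider three choices of $\mathcal F$:
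$$\mathcal H_s=\{f:\|f\|_s\le L\},\qquad \mathcal H_s^{\oplus}=\Big\{\sum_{j=1}^d f_j(z_j):\|f_j\|_s\le L\Big\},$$
$$\mathcal B_{n,\gamma}=\{f\in C^\infty:|f|\le L,\ \mathbb E f(Z)^2\le n^{-\gamma}\}.$$
The second gives a causal additive model. In the third, the zero function is an estimate of the parent effects with MSE at most $n^{-\gamma}$, and no bound on their derivatives is available.

### 2.3 Orientation Rates

Given $n$ independent observations, let $\mathcal R_n(\delta)$ be the smallest worst-case probability of choosing the wrong direction, over all possibly randomized rules.

**Definition 1.** A sequence $\rho_n$ is *attainable* if $\mathcal R_n(\delta_n)\to0$ whenever $\delta_n\to0$ and $\delta_n/\rho_n\to\infty$. It is a *lower bound* if $\mathcal R_n(\delta_n)\to1/2$ whenever $\delta_n/\rho_n\to0$. If both hold, it is the *orientation rate*.

We write $\lesssim$ and $\asymp$ for inequalities up to constants that depend only on the fixed parameters of the problem.

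## 3. Overview of Results

### 3.1 Thresholds and Rates

**Theorem 1.** *Let $\mathcal F=\mathcal H_s$ with $s>0$.*

*(i) If $s\ge d/(2m)$, the orientation rate is $n^{-1/2}$.*

*(ii) If $s<d/(2m)$, then*
$$\rho_n=n^{-(m+k)s/(2ks+d)} \tag{2}$$
*is a lower bound. It is the orientation rate if $s\le1$.*

*The upper bounds hold uniformly over all designs. The lower bounds hold for each known design with a bounded density.*

The exponent in (2) is below $1/2$ exactly when $s<d/(2m)$, so the threshold is sharp in every dimension. The first cases are as follows.

| Nonlinearity $h$ | Root-$n$ orientation if and only if | Rate otherwise ($s\le1$) |
|---|---|---|
| quadratic | $s\ge d/6$ | $n^{-5s/(4s+d)}$ |
| cubic | $s\ge d/8$ | $n^{-8s/(8s+d)}$ |
| quartic | $s\ge d/10$ | $n^{-9s/(8s+d)}$ |
| not a polynomial | $s>0$ | not applicable |

For additive parent effects, the number of parents does not affect the threshold.

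**Theorem 2.** *Let $\mathcal F=\mathcal H_s^\oplus$, and let the design density lie in $[1/L,L]$. If $s>1/(2m)$, the orientation rate is $n^{-1/2}$, even if the density is unknown. If $s<1/(2m)$, the rate (2) with $d=1$ is a lower bound, even if the density is known.*

Thus $s>1/6$ suffices for every $h$, and no smaller threshold works for $h(x)=x^2$. This gain cannot be obtained by relaxing the MSE condition.

**Theorem 3.** *Let $h$ be a polynomial, $\mathcal F=\mathcal B_{n,\gamma}$ with $0<\gamma\le1/2$, and let the design have a known bounded density. Then $n^{-\gamma}$ is attainable, while $\mathcal R_n(n^{-\gamma'})\to1/2$ for every $\gamma'>\gamma$.*

**Remark 1.** All parent effects in our lower bounds are infinitely differentiable. Requiring three derivatives, without a bound on their size, therefore changes none of the results.

### 3.2 Key Idea: Parent Effects Imitate the Edge

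We first describe the argument informally. Given $Z$, the cause is Gaussian, while the effect has an $m$-th cumulant of order $\delta$. Differencing observations at distance $t\asymp n^{-1/d}$ reduces the parent effects to size $t^s$. Their contribution to this cumulant is then of order $t^{ms}$, which is at most of order $n^{-1/2}$ when $s\ge d/(2m)$.

Below the threshold we use the roughly $n\eta^d$ pairs at a smaller distance $t\eta$. For even $m$, the bias falls to $t^{ms}\eta^{ms}$. For odd $m$, the difference within a pair is nearly symmetric and loses the signal. One factor in the cumulant must then use a third, more distant observation, and the bias is $t^{ms}\eta^{(m-1)s}$. In both cases (2) solves
$$\rho_n\asymp t^{ms}\eta^{ks}\asymp(n\eta^d)^{-1/2}. \tag{3}$$

For the lower bound, we increase $\delta$ from zero while deforming a prior on $(f,g)$ so that the law of the data barely moves. The deformation cancels the change in each single observation, and is visible only in rare close pairs and triples. For $m=3$, a deformation at one spatial scale gives only $n^{-6s/(6s+d)}$. The sharp rate comes from combining about $\log n$ scales.

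## 4. Edge Orientation by Cumulants

Write $X,Y,f,g$ also for the vectors of sample values, and $|v|_p=(N^{-1}\sum_l|v_l|^p)^{1/p}$ for $v\in\mathbb R^N$. A *contrast system* of order $q\ge3$ consists of $N\times n$ matrices $A_1,\dots,A_q$, depending only on $Z_1,\dots,Z_n$, such that:

- **(C1)** The spectral norms of the $A_j$ are bounded, and $|A_jv|_{4q}\lesssim\max_i|v_i|$ for all $v$.
- **(C2)** The Gram matrix of the $l$-th rows of $A_1,\dots,A_q$ does not depend on $l$.

For $W\in\mathbb R^n$, let $T_q(W)$ be the joint cumulant of $(A_1W)_l,\dots,(A_qW)_l$ when $l$ is uniform on $[N]=\{1,\dots,N\}$.

> **Algorithm 1: Cumulant Orientation.**
> Input: the data and a finite set $\mathcal Q$ of orders.
> 1. Build a contrast system for each $q\in\mathcal Q$, as in Appendix A.2.
> 2. Return $X\to Y$ if $\max_q|T_q(Y)|>\max_q|T_q(X)|$, and $Y\to X$ otherwise.

For polynomial $h$, we take $\mathcal Q=\{m\}$. With $\mathrm{He}_j$ the Hermite polynomials and $\varepsilon\sim N(0,1)$, define
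$$H_q(x,\sigma)=\mathbb E[\mathrm{He}_{q-1}(\varepsilon)h(x+\sigma\varepsilon)],\qquad \Lambda_q=\frac1N\sum_{l,i}\Big(\prod_{j=1}^q(A_j)_{li}\Big)H_q(f(Z_i),\sigma_1).$$

**Lemma 4.** *Assume (1), and let $\beta_j=|A_jf|_q+|A_jg|_q$ and $e_n=\beta_1\cdots\beta_q+N^{-1/2}$. If $\delta\to0$, $\max_j\beta_j\to0$ and $N\ge n^c$ for some $c>0$, then, given $Z_1,\dots,Z_n$ and uniformly over the model,*
$$T_q(X)=O_P(e_n),\qquad T_q(Y)=q(b\sigma_1)^{q-1}\Lambda_q\,\delta+O_P(e_n)+o_P(\delta).$$

Algorithm 1 therefore attains the rate $e_n$ whenever some $|\Lambda_q|$ stays away from zero.

## 5. Indistinguishable Orientations

In this section $h$ is a polynomial. For $w=(w_1,w_2)$, set $b=1/2$, $\sigma_1^2=1$, $\sigma_2^2=3/4$, $f=w_1$ and $g=w_2-w_1/2$ in (1). Given $Z=z$, the density of $(X,Y)$ is $p_\delta(\cdot\,;w(z))$, where
$$p_\delta(x,y;w)=\phi_\Sigma\big(x-w_1,\ y-\delta h(x)-w_2\big),\qquad \Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}, \tag{4}$$
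and $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Exchanging the two coordinates gives a family for $Y\to X$ with the same $p_0$.

**Proposition 5.** *Fix $s>0$, an integer $M\ge m$ and a bounded design density. Let $1/t$ be an integer with $nt^d\le1$, and let $a,\eta\in(0,1]$. Suppose that $\theta=\delta a^{-m}\eta^{-ks}$ is below a sufficiently small constant. Then there are two priors on smooth functions $w$, one for each direction, under which*
$$\sup|w|\lesssim a,\qquad \|w\|_s\lesssim at^{-s},\qquad \sup_z\mathbb E|w(z)|^2\lesssim\theta a^2,$$
*and the two marginal laws of the sample are at total variation distance*
$$\lesssim\ \delta\,n(t\eta)^{d/2}+na^{M+1}.$$

The proof uses two lemmas. The first supplies the spatial structure of the deformation.

**Lemma 6.** *For $1\le j\le m$ and $0<\eta\le1$, there is a translation-invariant function $K_j:(\mathbb R^d)^j\to\mathbb R$ with the following properties.*

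- ***(K1)** $K_j(z,\dots,z)=1$, and $K_j=0$ if its arguments have diameter at least $2m$.*
- ***(K2)** For every surjection $\iota:[j]\to[\ell]$ with $\ell\ge2$,*
$$\int K_j(y_{\iota(1)},\dots,y_{\iota(j)})^2\,dy_2\cdots dy_\ell\lesssim\eta^d.$$
- ***(K3)** $K_j(z)=\int e^{\mathrm i\sum_l\langle\xi_l,z_l\rangle}d\widehat K_j(\xi)$ for a complex measure satisfying*
$$\int\prod_l(1+|\xi_l|)^s\,d|\widehat K_j|\lesssim\eta^{-ks}.$$

The deformation will be a signed sum of local modifications of $w$. Nearby modifications overlap and do not commute, because the edge function acts on $f(Z)$ as well as on the noise. The second lemma finds a prior that nevertheless stays nonnegative.

Consider a finite set of *sites* with a symmetric neighbor relation. Each site has at most $D$ neighbors, including itself. For each site $v$ and label $\lambda$, let $S_{v,\lambda}$ be a jointly measurable map of a state space $\Omega$ into itself. Assume that maps at non-neighboring sites commute. Fix a state $\omega^0$ and a probability measure $\mu$ on the labels.

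**Lemma 7.** *Let $0<x\le1/(4D)$. There is a random finite sequence of these maps, using any given site with probability at most $2x$, whose result $\omega\sim\pi$, when applied to $\omega^0$, has the following property. For every function $\zeta$ with $\int\zeta\,d\mu=0$ and $|\zeta|\le x/(6D^22^D)$, put*
$$\mathcal TF(\omega)=\sum_v\int F(S_{v,\lambda}\omega)\,\zeta(\lambda)\,d\mu(\lambda).$$
*Then $F\mapsto\int e^{\mathcal T}F\,d\pi$ defines a probability measure, denoted by $\pi e^{\mathcal T}$.*

The permitted size of $\zeta$ does not depend on the number of sites. This is why the lower bounds in Theorems 1 and 2 lose no logarithmic factors.

## 6. Discussion

The two forms of the regularity condition of Huang and Zhou behave differently. As a guarantee on otherwise arbitrary estimates of the parent effects, the MSE exponent $1/2$ is optimal for root-$n$ orientation. As a smoothness requirement on additive parent effects, $1/2$ can be replaced by $1/6$. Quadratic nonlinearities are the hardest to orient.

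Our results concern one orientation step with a correctly identified parent set. The shape $h$ is fixed as $n$ grows, so they do not give uniform rates over a nonparametric class of edge functions. Two ranges also remain open. For $1<s<d/(2m)$, we do not know whether (2) is attainable. For several additive parents, we have not matched the lower bounds when $s\le1/(2m)$.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

Condition on the $Z_i$. Let $\widehat\kappa$ denote a joint cumulant over a uniform row index $l$, and $\kappa$ a joint cumulant over both $l$ and the noise. Put $Y^0=Y-\delta h(X)$, and let $V_j=A_jW_j$, where each $W_j$ is one of $X$, $Y^0$ and $h(X)$.

*Fluctuations.* Each $W_j$ has independent entries with bounded moments of all orders. Condition (C1) and the Marcinkiewicz–Zygmund inequality give $\mathbb E|V_j|_{4q}^{4q}\lesssim1$. For $I\subseteq[q]$, the squared gradient of $N^{-1}\sum_l\prod_{j\in I}V_{jl}$ with respect to the noise is
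$$\lesssim\frac{\Gamma^2}{N}\sum_{j\in I}\Big|\prod_{j'\in I\setminus\{j\}}V_{j'}\Big|_2^2,$$
with products taken entrywise. Here $\Gamma=1$ if $h(X)$ does not occur, and $\Gamma=1+\max_i|h'(X_i)|$ otherwise.

By the Gaussian Poincaré and Cauchy–Schwarz inequalities, this empirical moment has variance $\lesssim N^{-1}(\mathbb E\Gamma^4)^{1/2}$. Moreover, $\mathbb E\Gamma^4$ is at most a power of $\log n$. Cumulants are polynomials in moments. Hence $\widehat\kappa-\kappa$ is $o_P(1)$ in all cases, and $O_P(N^{-1/2})$ if $h(X)$ does not occur.

*Gaussian terms.* The vector $((A_jX)_l)_j$ is the sum of $((A_jf)_l)_j$ and a Gaussian vector, which is independent of $l$ by (C2). As $q\ge3$, its cumulant equals that of the first summand. By Hölder's inequality this is $O(\beta_1\cdots\beta_q)$. Thus $T_q(X)=O_P(e_n)$, and likewise $T_q(Y^0)=O_P(e_n)$.

*The linear term.* By multilinearity, $T_q(Y)-T_q(Y^0)$ equals $O_P(\delta^2)$ plus $\delta$ times a sum of $q$ cumulants, each with $h(X)$ in exactly one position. At a cost of $o_P(1)$, replace $\widehat\kappa$ by $\kappa$ in each of them, and replace the other $q-1$ arguments by their centered Gaussian parts $G$. If $V$ is the remaining argument, then $\kappa(G,V)$ is the mixed derivative, once in each coordinate of $u$ at $u=0$, of
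$$\mathbb E[Ve^{\langle u,G\rangle}]\big/\mathbb Ee^{\langle u,G\rangle}.$$
By (C2), this exponential tilt leaves $l$ uniform. Given $l$, it shifts the noise $\varepsilon_1$ of observation $i$ by $b\sigma_1\sum_ju_j(A_j)_{li}$. The $(q-1)$-th derivative of $y\mapsto\mathbb Eh(x+\sigma(\varepsilon+y))$ at zero is $H_q(x,\sigma)$. Each of the $q$ cumulants therefore equals $(b\sigma_1)^{q-1}\Lambda_q$. ∎

### A.2 Proof of the Upper Bounds in Theorems 1–3

**Choice of orders.** For polynomial $h$, the function $H_m(x,\sigma)=\sigma^{m-1}h^{(m-1)}$ is constant in $x$ and bounded away from zero.

If $h$ is not a polynomial, each $h(x+\sigma\,\cdot)$ has infinitely many nonzero Hermite coefficients. By continuity and compactness, there are $c>0$ and a finite set $\mathcal Q$ of orders exceeding $\max\{2,d/(2s)\}$ such that $\max_{q\in\mathcal Q}|H_q(x,\sigma)|\ge2c$ for $|x|\le dL$ and $\sigma\in[1/L,L]$. The class $\mathcal F$ is equicontinuous. We can thus partition $[0,1]^d$ into a fixed number of cubes, on each of which every $H_q(f(z),\sigma_1)$ varies by at most $c$.

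We keep only the observations in one cube: the most populated one for Theorem 1, and a fixed one for Theorem 2. This changes the sample size and the density bounds by constant factors. We may therefore assume that, for some $q\in\mathcal Q$, all $H_q(f(Z_i),\sigma_1)$ have the same sign and absolute value at least $c$.

**Theorem 1(i).** Let $r$ be the dimension of the space of polynomials of degree less than $s$. Partition the domain into $\asymp n$ congruent cubes, at most $n/(8r)$ in number. Form $N\ge n/(8r)$ disjoint groups of $4r$ observations, each within one cube.

In a group, let $P$ be the orthogonal projection onto the vectors of polynomial values. Its trace is at most $r$, so $P_{ii}\le1/4$ for some $i$. Take the unit vector $\alpha=(I-P)e_i/\sqrt{1-P_{ii}}$ as the row of every $A_j$ for this group. Since $\alpha_i\ge\sqrt3/2$,
$$\sum_{i'}\alpha_{i'}^q\ge(\sqrt3/2)^q-2^{-q}>0.$$
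The values $H_q(f(Z_i),\sigma_1)$ vary by $o(1)$ within groups, so $|\Lambda_q|\gtrsim1$ for the order selected above. The rows have disjoint supports of bounded size, which gives (C1), and (C2) is immediate. Taylor's theorem gives $\beta_j\lesssim n^{-s/d}$. Every order used satisfies $q\ge d/(2s)$, so $e_n\lesssim n^{-1/2}$.

**Theorem 1(ii).** Let $s\le1$ and $\eta=(n\rho_n^2)^{-1/d}$. Partition $[0,1]^d$ into at most $n/6$ cubes of side $t\asymp n^{-1/d}$. Using only cube memberships, form at least $n/6$ disjoint ordered triples $(i,i',i'')$, each within one cube. Split every cube into $B=\lceil1/\eta\rceil^d$ congruent parts, and keep a triple if $Z_i$ and $Z_{i'}$ lie in the same part.

Given the memberships, triples are kept independently. Each is kept with probability at least $1/B$, by the Cauchy–Schwarz inequality. Hence the number kept satisfies $N\gtrsim n\eta^d$ with probability tending to one.

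For each kept triple, use the row $e_i-e_{i'}$ in $A_1,\dots,A_k$. If $m$ is odd, use $e_i-e_{i''}$ in $A_m$. Conditions (C1) and (C2) hold. We have $\Lambda_m=2H_m$ for even $m$ and $\Lambda_m=H_m$ for odd $m$. Finally, $\beta_1\cdots\beta_m\lesssim t^{ms}\eta^{ks}$, so $e_n\lesssim\rho_n$ by (3).

**Theorem 2.** Divide each coordinate into $J=\lceil n/\log^2n\rceil$ equal bins. Let $\Phi$ be the $n\times dJ$ matrix of bin indicators, and $P$ the orthogonal projection onto its columns. We claim that, for fixed $2\le p<\infty$ and with probability tending to one,
$$\|P\|_{p\to p}\lesssim1,\qquad \max_iP_{ii}\lesssim J/n. \tag{5}$$

Put $\widehat G=(J/n)\Phi^\top\Phi$ and $G=\mathbb E\widehat G$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each of the $d$ blocks, with constants summing to zero. Then $\Phi\Pi=0$. Comparison with the uniform design gives $G+\Pi\succeq cI$.

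Write $G+\Pi=\Delta+E$, where $\Delta$ is the diagonal of $G$. The diagonal entries of $\Delta$ are $\asymp1$, and the entries of $E$ are $O(1/J)$. In the identity
$$(G+\Pi)^{-1}=\Delta^{-1}-\Delta^{-1}E\Delta^{-1}+\Delta^{-1}E(G+\Pi)^{-1}E\Delta^{-1},$$
the last two terms have entries $O(1/J)$, because the rows of $E$ have Euclidean norm $O(J^{-1/2})$. This inverse is therefore bounded on every $\ell^p$.

The matrix Bernstein inequality (Tropp, 2012) gives $\|\widehat G-G\|_{2\to2}=O_P(\sqrt{J\log n/n})=o_P(1)$. With probability tending to one, all bin counts are $O(n/J)$, and then $\|\widehat G-G\|_{\infty\to\infty}\lesssim1$. By Riesz–Thorin interpolation, $\|\widehat G-G\|_{p\to p}=o_P(1)$, so $(\widehat G+\Pi)^{-1}$ is bounded on $\ell^p$. Now (5) follows from
$$P=\tfrac Jn\Phi(\widehat G+\Pi)^{-1}\Phi^\top,\qquad \|\Phi\|_{p\to p}\|\Phi^\top\|_{p\to p}\lesssim n/J.$$

Let every $A_j$ be $I-P$ with its rows scaled to unit length. By (5), conditions (C1) and (C2) hold, and the diagonal entries tend to one uniformly. Hence $\Lambda_q=n^{-1}\sum_iH_q(f(Z_i),\sigma_1)+o(1)$. Approximation by additive step functions gives $\beta_j\lesssim J^{-\min(s,1)}$. Every order used satisfies $q\min(s,1)>1/2$, so $e_n\lesssim n^{-1/2}$.

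**Theorem 3.** Take $A_j=I$. Then $\Lambda_m=H_m$, and $\mathbb E|f|_m^m\le L^{m-2}n^{-\gamma}$, with the same bound for $g$. Hence $e_n=O_P(n^{-\gamma})$.

In all four cases, Lemma 4 and the symmetry of Algorithm 1 complete the proof. ∎

### A.3 Proof of Lemma 6

Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For a tuple $z$ of at most $m$ points, define
$$Q(z)=\frac{\sum_{l<l'}|z_l-z_{l'}|^4}{\sum_{l<l'}|z_l-z_{l'}|^2},\qquad B_r(z)=\vartheta\big(Q(z)/r^2\big),$$
with $Q=0$ on constant tuples. Since $\operatorname{diam}(z)^2/m^2\le Q(z)\le\operatorname{diam}(z)^2$, the function $B_r$ is smooth and vanishes when $\operatorname{diam}(z)\ge2mr$. If $z$ takes exactly two values, at distance $y$, then $B_r(z)=\vartheta(y^2/r^2)$, whatever their multiplicities.

As a function of the differences $z_l-z_1$, $B_1$ is smooth and compactly supported. It is therefore the Fourier transform of a measure with finite absolute moments of all orders. For $j\le k$, rescaling shows that $K_j=B_\eta$ has the three properties.

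It remains to treat odd $j=m$. Let $i_*\ge0$ be the largest integer with $32^{i_*}\eta\le1$, and put $r_i=4^i\eta$ and $R_i=2\cdot8^{-i}$. For $0\le i\le i_*$,
$$2r_i\le R_i,\qquad r_iR_i=2^{1-i}\eta,\qquad r_i^{m-1}R_i\ge2^i\eta^{m-1},\qquad r_{i_*}>R_{i_*}/64. \tag{6}$$
Define
$$K_m(z)=B_{r_{i_*}}(z)+\frac12\sum_{\substack{I\subsetneq[m]\\|I|\ge2}}(-1)^{|I|}\sum_{i=1}^{i_*}\big[B_{r_{i-1}}(z_I)-B_{r_i}(z_I)\big]B_{R_i}(z).$$
The brackets vanish when $z_I$ is constant, and all radii used are at most one. This gives (K1). Since $B_r$ is monotone in $r$, we also have $|K_m|\lesssim1$.

*Property (K2) for $\ell=2$.* Suppose that $z$ takes two values at distance $y$. Only sets $I$ on which $z$ takes both values contribute. A nonzero bracket requires $y<2r_i\le R_i$, and then $B_{R_i}(z)=1$. The inner sum thus telescopes to $\vartheta(y^2/\eta^2)-\vartheta(y^2/r_{i_*}^2)$.

The sum of $(-1)^{|I|}$ over all $I$ meeting both blocks is $(-1)(-1)=1$. As $m$ is odd, removing $I=[m]$ leaves $2$. Therefore $K_m(z)=\vartheta(y^2/\eta^2)$, whose squared integral is $O(\eta^d)$.

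*Property (K2) for $\ell\ge3$.* Suppose that $z$ takes at least three values and $K_m(z)\ne0$. Then either $B_{r_{i_*}}(z)\neq0$, or some $z_I$ is nonconstant with $B_{r_i}(z_I)B_{R_i}(z)\ne0$. In both cases, for some $i\le i_*$, three distinct values satisfy $|y-y'|<2mr_i$ and $|y-y''|<2mR_i$. All other values lie within $2m$ of $y$. By (6), these configurations have volume $\lesssim\sum_i(r_iR_i)^d\lesssim\eta^d$.

*Property (K3).* For $r\le R\le1$, the frequencies of $B_r(z_I)B_R(z)$ have the form $\xi_l=\xi_l'\mathbf 1\{l\in I\}/r+\xi_l''/R$. Here $(\xi',\xi'')$ is integrated against a fixed measure with all absolute moments finite. The integral in (K3) for this product is thus
$$\lesssim r^{-|I|s}R^{-(m-|I|)s}\le(r^{m-1}R)^{-s}.$$
For $B_{r_{i_*}}$, it is $\lesssim r_{i_*}^{-ms}\lesssim(r_{i_*}^{m-1}R_{i_*})^{-s}$. By (6), the total is $\lesssim\eta^{-(m-1)s}\sum_i2^{-is}\lesssim\eta^{-ks}$. ∎

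### A.4 Proof of Lemma 7

We use the heaps of Cartier and Foata (1969) and Viennot (1986). A *heap* is a finite word in the sites, up to exchanges of consecutive letters that are not neighbors. Its letters are partially ordered by the transitive closure of the relation "precedes and is a neighbor of". The words representing a heap correspond to the linear extensions of this order. Write $\mathcal N(I)$ for the set of neighbors of a set $I$ of sites.

*The prior.* Repeatedly removing all minimal letters divides a heap into layers $I_1,I_2,\dots$. These are sets of sites, they determine the heap, and $I_{j+1}\subseteq\mathcal N(I_j)$. Give each letter weight $x$. The total weight of all continuations after a layer $I$ is at most $2^{|I|}$. This follows by induction on the number of further layers allowed, since
$$\sum_{I'\subseteq\mathcal N(I)}(2x)^{|I'|}\le(1+2x)^{D|I|}\le2^{|I|}.$$
Hence $\sum_Hx^{|H|}<\infty$. Draw a heap $H$ with probability proportional to $x^{|H|}$, give its letters independent labels from $\mu$, and apply the corresponding maps to $\omega^0$ in order. The commutation assumption makes the result well defined. Let $\pi$ be its law.

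A heap containing $v$ factors as $H_1H_2$, where $H_1$ consists of the first $v$ and all letters below it. Read backwards, $H_1$ has first layer $\{v\}$, so such heaps have total weight at most $2x$. Thus $v$ is used with probability at most $2x$.

*The density.* The term $\mathcal T^j/j!$ appends a word of length $j$ to the heap, and the resulting series converges absolutely. The ways to obtain a given heap $H$ correspond to an upper set $U$ of its letters together with a linear extension of $U$. Let $e(U)$ count these extensions. Then $\pi e^{\mathcal T}$ is the image of the measure on labeled heaps whose density, relative to the one above, is
$$\varphi(H)=\sum_{U\text{ upper set}}\frac{e(U)}{|U|!}\prod_{u\in U}\frac{\zeta(\lambda_u)}x.$$

Let $W(I)$ be the part of this sum in which $U$ occupies exactly the sites in $I$. The parts of $U$ over different connected components of $I$ are mutually incomparable upper sets, and any union of upper sets is an upper set. The ratio $e(U)/|U|!$ is the probability that a random order is a linear extension, so it factorizes over these parts. Hence $W$ is multiplicative over connected components.

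Letters at one site are totally ordered, so $U$ is determined by its number of letters at each site. With $c_D=1/(6D^22^D)$, this gives
$$|W(I)|\le\Big(\sum_{j\ge1}c_D^j\Big)^{|I|}\le(2c_D)^{|I|}.$$

*Positivity.* We follow the inductive argument of Dobrushin (1996). Put $\Psi(V)=\sum_{I\subseteq V}W(I)$, so that $\Psi(\varnothing)=1$. We show by induction on $|V|$ that $\Psi(V)\ge\Psi(V\setminus\{v\})/2>0$ for $v\in V$. Separating the component that contains $v$ gives
$$\Psi(V)=\Psi(V\setminus\{v\})+\sum_{\substack{v\in I\subseteq V\\ I\text{ connected}}}W(I)\,\Psi(V\setminus\mathcal N(I)).$$
By the induction hypothesis, $0<\Psi(V\setminus\mathcal N(I))\le2^{D|I|}\Psi(V\setminus\{v\})$. At most $D^{2j}$ connected sets of size $j$ contain $v$. The last sum is therefore at most $\sum_{j\ge1}3^{-j}\Psi(V\setminus\{v\})=\Psi(V\setminus\{v\})/2$ in absolute value. This proves the claim, and hence $\varphi>0$. The total mass is one because $\mathcal T1=0$. ∎

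### A.5 Proof of Proposition 5

**Step 1: a differential equation.** Let $\partial_1,\partial_2$ denote derivatives in $w$. From (4),
$$\partial_\delta p_\delta=h(x)\,\partial_2p_\delta,\qquad x\,p_\delta=(w_1+\partial_1+\tfrac12\partial_2)\,p_\delta.$$
Multiplication by $x$ commutes with operators in $w$, so
$$\partial_\delta p_\delta=\partial_2\,h(w_1+\partial_1+\tfrac12\partial_2)\,p_\delta=\sum_\alpha P_\alpha(w)\,\partial_{\alpha_1}\cdots\partial_{\alpha_j}p_\delta. \tag{7}$$
The sum is over $\alpha\in\{1,2\}^j$ with $1\le j\le m$, and the polynomials $P_\alpha$ depend only on $h$. Any derivative of $p_\delta$ of positive order in $w$, divided by $p_\delta$, is a fixed polynomial in the Gaussian vector in (4). Under $p_\delta$, it has mean zero and moments that do not depend on $w$ or $\delta$.

**Step 2: the states.** The sites are the points $v\in\mathbb Z^d\cap[0,1/t]^d$. Let $O=[-2m-2,2m+2]^d$, and call two sites neighbors if their translates of $O$ meet. A state $\omega=(\omega_v)$ assigns to each site a smooth function $\omega_v:\mathbb R^d\to\mathbb R^2$, supported in $O$, with $\|\omega_v\|_s\le1$ in each coordinate. Take $\omega^0=0$, and put
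$$w_\omega(z)=a\sum_v\omega_v(z/t-v).$$
Bounded overlap gives $\sup|w_\omega|\lesssim a$ and $\|w_\omega\|_s\lesssim at^{-s}$.

Choose a smooth $\chi$, supported in $(-1,1)^d$, whose integer translates sum to one. Choose a smooth $\bar\chi$, supported in $O$ and equal to one on $[-2m-1,2m+1]^d$. By (K1), multiplying $\chi(z_1)K_j(z)$ by $\prod_{l\ge2}\bar\chi(z_l)$ does not change it. The product of either cutoff with a sine or cosine of frequency $\xi$ has Hölder norm $\lesssim(1+|\xi|)^s$. Expanding (K3) into real terms and normalizing the factors gives
$$\chi(z_1)K_j(z)=\int\psi_1(z_1)\cdots\psi_j(z_j)\,d\mu_j(\psi). \tag{8}$$
Here the $\psi_l$ are smooth and supported in $O$, with $\|\psi_l\|_s\le1$. The signed measure $\mu_j$ has total variation $\lesssim\eta^{-ks}$.

**Step 3: the local maps.** The set of $u=(u_0,\dots,u_j)$ with nonnegative entries and $u_1+\dots+u_j\le u_0\le1$ has nonempty interior. It therefore carries a finitely supported signed measure $\gamma_j$ such that
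$$\int F\,d\gamma_j=\partial_{u_1}\cdots\partial_{u_j}F(0)$$
for all polynomials $F$ of degree at most $M$. For a label $\lambda=(\alpha,\psi,u)$, let $S_{v,\lambda}$ replace $\omega_v$ by
$$(1-u_0)\,\omega_v+\frac{u_1}{C_0}P_\alpha\big(w_\omega(t(\cdot+v))\big)\psi_1e_{\alpha_1}+\sum_{l=2}^ju_l\psi_le_{\alpha_l}.$$
The constant $C_0$ bounds the Hölder norm of $P_\alpha(w_\omega(t(\cdot+v)))\psi_1$. It can be chosen uniformly because the Hölder space is an algebra and $a\le1$. The triangle inequality shows that the result is a state. The map changes only $\omega_v$ and reads only neighboring sites, so maps at non-neighboring sites commute.

Give the labels with index $\alpha$ the signed measure $C_0a^{-j}\mu_j\otimes\gamma_j$, and let $\nu$ be the sum over $\alpha$. It has total mass zero and total variation $\|\nu\|\lesssim a^{-m}\eta^{-ks}$. Define
$$\mathcal AF(\omega)=\sum_v\int F(S_{v,\lambda}\omega)\,d\nu(\lambda).$$
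Exchanging the two coordinates gives $\nu'$ and $\mathcal A'$ for the direction $Y\to X$, on a disjoint set of labels.

**Step 4: the priors.** Apply Lemma 7 with $\mu$ proportional to $|\nu|+|\nu'|$ and $x=C\theta$, for a large constant $C$. For $0\le\tau\le\delta$, the functions $-\tau\,d\nu/d\mu$ and $-\tau\,d\nu'/d\mu$ are admissible choices of $\zeta$. Thus
$$\pi_\tau=\pi e^{-\tau\mathcal A},\qquad \pi'_\tau=\pi e^{-\tau\mathcal A'}$$
are probability measures with the same starting point. Our two priors are the laws of $w_\omega$ under $\pi_\delta$ and $\pi'_\delta$.

For $F=\mathbf 1\{\omega_v\ne0\}$, only the site $v$ contributes to $\mathcal AF$, since $\nu$ has mass zero. Hence $\pi_\delta(\omega_v\ne0)\le2x+\delta\|\nu\|\lesssim\theta$, and likewise for $\pi'_\delta$. This gives $\mathbb E|w(z)|^2\lesssim\theta a^2$.

**Step 5: cancellation.** Condition on the $Z_i$. Let $G_\tau(\omega)=\prod_ip_\tau(\cdot\,;w_\omega(Z_i))$ be the joint density of the responses, and let $N_v$ count the $i$ with $Z_i/t\in v+O$.

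The map $S_{v,\lambda}$ changes at most $N_v$ of the values $w_\omega(Z_i)$, linearly in $u$ and with coefficients $O(a)$. By Step 1, the derivatives of order $M+1$ of $u\mapsto G_\tau(S_{v,\lambda}\omega)$ have $L^1$ norm $\lesssim(aN_v)^{M+1}$. Apply Taylor's theorem and integrate against $\gamma_j$. Then use (8) and sum over $v$ to obtain
$$\mathcal AG_\tau=\sum_\alpha\sum_{i_1,\dots,i_j}K_j\Big(\frac{Z_{i_1}}t,\dots,\frac{Z_{i_j}}t\Big)P_\alpha(w_\omega(Z_{i_1}))\,\partial^{(i_1)}_{\alpha_1}\cdots\partial^{(i_j)}_{\alpha_j}G_\tau+E_\tau.$$
Here $\partial^{(i)}$ acts on the parameter of observation $i$, and $\|E_\tau\|_{L^1}\lesssim\|\nu\|\sum_v(aN_v)^{M+1}$.

By (K1) and (7), the terms with $i_1=\dots=i_j$ add up to $\partial_\tau G_\tau$. Divide each remaining term by $G_\tau$. It becomes a deterministic coefficient times a product of independent centered variables, one for each distinct index. Terms with different index sets are thus orthogonal in $L^2(G_\tau)$, and boundedly many terms share an index set. Uniformly in $\omega$ and $\tau$, we conclude that
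$$\|\partial_\tau G_\tau-\mathcal AG_\tau\|_{L^1}\lesssim\sqrt\Xi+\|\nu\|\sum_v(aN_v)^{M+1}, \tag{9}$$
where $\Xi$ is the sum of $K_j(Z_{i_1}/t,\dots,Z_{i_j}/t)^2$ over all $j\le m$ and all nonconstant index tuples.

**Step 6: conclusion.** The design density is bounded and $nt^d\le1$. Property (K2) and the moments of the binomial distribution give
$$\mathbb E\,\Xi\lesssim\sum_{\ell=2}^mn^\ell t^{d(\ell-1)}\eta^d\lesssim n^2(t\eta)^d,\qquad \mathbb E\sum_vN_v^{M+1}\lesssim n.$$
Since $\mathcal A$ is a bounded operator,
$$\frac d{d\tau}\int G_\tau\,d\pi_\tau=\int(\partial_\tau G_\tau-\mathcal AG_\tau)\,d\pi_\tau.$$
As $\pi_\tau$ is a probability measure, (9) bounds the $L^1$ norm of the right side. Integrating over $\tau\in[0,\delta]$ and averaging over the $Z_i$ yields
$$\mathbb E\Big\|\int G_\delta\,d\pi_\delta-\int G_0\,d\pi\Big\|_{L^1}\lesssim\delta n(t\eta)^{d/2}+\theta na^{M+1}.$$
The same bound holds for $Y\to X$, with the same $G_0$ and $\pi$. The triangle inequality completes the proof. ∎

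### A.6 Proof of the Lower Bounds in Theorems 1–3

A fair coin gives $\mathcal R_n\le1/2$. It therefore suffices to find priors for the two directions that lie in the model with probability tending to one, and whose marginal laws have total variation distance tending to zero.

*The rate $n^{-1/2}$.* For any admissible $h$, take $w=0$ in (4). In either direction, the Kullback–Leibler divergence $\mathrm{KL}(p_\delta\|p_0)$ equals $\tfrac23\delta^2\mathbb Eh(\varepsilon)^2$. Pinsker's inequality gives the claim when $n\delta_n^2\to0$.

*Theorem 1(ii).* In Proposition 5, take $t=1/\lceil n^{1/d}\rceil$, $\eta=(n\rho_n^2)^{-1/d}$ and $a=ct^s$. For a small constant $c$, both parent effects lie in $\mathcal H_s$. By (3), both $\theta$ and $\delta_nn(t\eta)^{d/2}$ are of order $\delta_n/\rho_n\to0$. Choose $M$ with $(M+1)s>d$, so that $na^{M+1}\to0$.

*Theorem 2.* Apply the preceding case with $d=1$ to functions of the first parent alone. The conditional law of the other parents, given the first parent and the responses, is the same under both hypotheses. Observing them does not change the total variation distance.

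*Theorem 3.* Choose $\epsilon>0$ with $m\epsilon<\gamma'-\gamma$. Apply Proposition 5 with $s=1$, $\delta=n^{-\gamma'}$, $a=n^{-\epsilon}$, $\eta=1$ and $t=n^{-3}$. Then $\theta=o(n^{-\gamma})$. By Markov's inequality, both parent effects lie in $\mathcal B_{n,\gamma}$ with prior probability tending to one. The total variation bound tends to zero once $(M+1)\epsilon>1$. ∎
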